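# THE EXACT SPEED OF CONVERGENCE OF THE SIGN-DEPENDENT ADAPTATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

The averaged equation of the sign-dependent algorithm reaches its target in finite time, and so sets no limit on how fast the steps may decrease. This limit is found for the algorithm itself. With exact observations and the best steps chosen in advance, the error after $k$ steps is $\exp[-(1+o(1))k(\ln\ln k)^2/(8\ln k)]$, and the least mean square error after $N$ steps is $\exp[-(1+o(1))\sqrt{N/8}\,\ln N]$. The constant 8 depends neither on the dimension nor on the covariance of the inputs. Averaging, momentum and restarts cannot improve it. Exact constants are also obtained when the signs are observed with errors.

## 1. Introduction

Suppose that a function $y=c_*^T\varphi$ is to be reconstructed from its values at independent, identically distributed inputs $\varphi_k\in R^m$, $m\ge2$. In the sign-dependent algorithm the mismatch $v_k=c_k-c_*$ obeys the equation

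$$v_k=v_{k-1}-\gamma_k\,\omega_k\operatorname{sign}(v_{k-1}^T\varphi_k)\,\varphi_k\qquad(k=1,2,\ldots).\tag{1}$$

The steps $\gamma_k\ge0$ are fixed in advance, and $\operatorname{sign}0=1$. The factors $\omega_k=\pm1$ describe errors of observation. They are independent of one another and of the inputs, and $P\{\omega_k=-1\}=p<1/2$.

Derevitskii and Fradkov [1] found that, for normal inputs and $p=0$, the deterministic model of (1) arrives at $v=0$ once $\sum\gamma_i$ reaches a finite value. With equal small constant steps, the sign-dependent algorithm therefore attains high accuracy sooner than the linear one. A constant step, however, leaves an error proportional to the step (cf. [2]), so the steps have to decrease. How fast may they decrease, and does the advantage survive when they are chosen in the best way?

The answer is governed by a rare event: the mismatch falls behind the decreasing steps until all the remaining steps together cannot remove it. We find the exponent of the probability of this event and show that no choice of steps has a better one.

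The lower bounds hold for a wider class of procedures. A *sign method* is any procedure whose mismatch after $N$ observations has the form

$$v_N=v_0-\sum_{j=1}^N\gamma_j\,\omega_j s_j\,\varphi_j .\tag{2}$$

Here the weights $\gamma_j\ge0$ are nonrandom and may depend on $N$, while $s_j=\pm1$ is any function of $c_*$, $\varphi_1,\ldots,\varphi_j$ and $\omega_1,\ldots,\omega_{j-1}$. The class contains (1) and its variants with averaging, momentum, mini-batches and restarts at prescribed times. It does not contain methods with projections or with data-dependent step lengths.

## 2. The Case of Exact Observations

Let $p=0$. As in [1], $M$ denotes expectation. We assume that, for some $K\ge1$, all unit vectors $w$ and all $0<s\le1$,

$$M|w^T\varphi|\le K,\qquad M\exp\big(\|\varphi\|^2/(Km)\big)\le2,\tag{3}$$

$$P\{|w^T\varphi|\le s\}\le Ks,\tag{4}$$

$$P\{|w^T\varphi|\le s,\ \|\varphi\|^2\ge m/K\}\ge s/K.\tag{5}$$

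These conditions hold for $\varphi\in N_m(0,R)$, $I_m\le R\le\varkappa I_m$, with $K$ depending only on $\varkappa$. To check (5), note that given $w^T\varphi$, the component of $\varphi$ orthogonal to $w$ is normal with covariance at least $I_{m-1}$. The conditions also hold for the uniform distribution on the sphere of radius $\sqrt m$.

Below, $n$ is roughly the number of observations spent on reducing the error by a factor $e$. Put

$$F(n)=\frac n8\,\ln^2\frac nm .\tag{6}$$

**Theorem 1.** For each $\eta\in(0,1)$ there is a number $C=C(\eta,K)$ with the following property. Let $n\ge Cm$, $\|v_0\|\le r$ and $\gamma_k=r\gamma(1+1/n)^{-k}$, where $\gamma=(mn)^{-1/2}\ln^{-2}(n/m)$. Then algorithm (1) satisfies, for every $N\ge1$,

$$P\Big\{\|v_k\|>r\,\frac nm\,e^{-k/(n+1)}\ \text{ for some }k\le N\Big\}\le N e^{-(1-\eta)F(n)}.\tag{7}$$

Theorem 1 is proved in Appendix 1.†

**Theorem 2.** For each $\eta\in(0,1)$ there is a number $C=C(\eta,K)$ with the following property. Let $n\ge Cm$, $L\ge C\ln(n/m)$, $N\le nL$ and $\|v_0\|=1$. Then every sign method satisfies

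$$P\{\|v_N\|>e^{-L}\}\ge(1-L^{-3})\Big[1-\exp\big(-L^{1-\eta}e^{-(1+\eta)F(n)}\big)\Big].\tag{8}$$

Theorem 2 is proved in Appendix 2.

**Remark 1.** The event responsible for (6) is a run of inputs almost orthogonal to the mismatch. Such inputs first raise the mismatch to a fraction $x\approx\sqrt{m/n}$ of the sum of the remaining steps. They then keep it from decreasing while that sum shrinks, at a cost of about $\ln(1/x)$ per observation in the logarithm of the probability. The total cost is $n\int_{\sqrt{m/n}}^1\ln(1/x)\,dx/x=F(n)$.

† Geometrically decreasing steps are classical in deterministic subgradient methods [3]. Exponential Lyapunov functions of the kind used here go back to Hajek [4], and were applied to related algorithms in [5, 6]. The exact exponent is obtained by letting the coefficient in the exponential depend on the state.

## 3. The Case of Erroneous Signs

Now let $0<p<1/2$ and $\varphi\in N_m(0,I_m)$. The progress made toward the target in a unit step is distributed as $X=\omega|\zeta|$, where $\zeta$ is standard normal. With $\Phi$ the normal distribution function, put

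$$\psi(\theta)=\ln Me^{-\theta X}=\frac{\theta^2}{2}+\ln\big[2(1-p)\Phi(-\theta)+2p\,\Phi(\theta)\big].$$

This function is strictly convex and tends to infinity. Moreover, $\psi(0)=0$ and $\psi'(0)=-\mu$, where $\mu=(1-2p)\sqrt{2/\pi}$. It therefore has a unique positive root $\theta_0$. Define

$$Q=-\int_0^{\theta_0}\psi(\theta)\,\frac{d\theta}{\theta}.\tag{9}$$

**Theorem 3.** Under the conditions of this section, the assertions of Theorems 1 and 2 hold with $F(n)=Qn$, with $C=C(\eta,p)$, and with a suitable $\gamma\in(0,1]$ in Theorem 1.

The two assertions are proved in Appendices 1 and 2, respectively.‡

**Remark 2.** The diffusion model of [1] keeps only two moments of $X$. If $\psi$ is formally replaced by its Taylor polynomial of degree two, then (9) gives $2/(\pi-2)$ at $p=0$. For the true function $\psi$ at $p=0$ there is no positive root, and the integral over the half-line diverges. This agrees with the unbounded growth of $F(n)/n$ in (6).

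‡ The lower bound uses Cramér's change of measure (see [7]). The passage to arbitrary weights is made by averaging over the scale at which the failure begins.

## 4. Application to the Speed of Convergence

Let $L=\ln(1/\varepsilon)\ge1$. We consider three measures of the speed of algorithm (1). In each, the steps are chosen in the best way for the worst initial mismatch with $\|v_0\|\le1$:

- $N(\varepsilon,\delta)$ is the least $N$ for which $P\{\|v_N\|>\varepsilon\}\le\delta$;
- $N_2(\varepsilon)$ is the least $N$ for which $M\|v_N\|^2\le\varepsilon^2$;
- $T(\varepsilon)$ is the infimum of $M\tau_\varepsilon$, where $\tau_\varepsilon=\min\{k:\|v_k\|\le\varepsilon\}$.

The last quantity is what [1] calls the practical speed of convergence. Put

$$f(x)=8x/\ln^2x\quad(p=0),\qquad f(x)=x/Q\quad(p>0).$$

**Theorem 4.** Fix $m$, $p$ and an input distribution satisfying the conditions of Section 2 or of Section 3.

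(a) For fixed $\delta\in(0,1)$ and $\varepsilon\to0$, we have $N(\varepsilon,\delta)\sim T(\varepsilon)\sim Lf(\ln L)$.

(b) As $\varepsilon\to0$, we have $N_2(\varepsilon)\sim Lf(L)$.

(c) For any sequence of steps and any $v_0\ne0$, with probability one,

$$\limsup_{k\to\infty}\ \frac{f(\ln k)}{k}\,\ln\frac1{\|v_k\|}\le1.\tag{10}$$

For every $\delta>0$ there is a single sequence of steps for which, whenever $0<\|v_0\|\le1$, the expression in (10) tends to 1 with probability at least $1-\delta$.

The lower bounds in (a) and (b), and inequality (10), hold for all sign methods.

For exact observations, in particular,

$$T(\varepsilon)\sim\frac{8\,\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}{[\ln\ln\ln(1/\varepsilon)]^2},\qquad N_2(\varepsilon)\sim\frac{8\ln^2(1/\varepsilon)}{[\ln\ln(1/\varepsilon)]^2}.\tag{11}$$

These asymptotic relations set in slowly. The next statement gives the order of magnitude uniformly in the dimension and the confidence level.

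**Theorem 5.** Let the inputs be normal, as in Section 2 or Section 3. Let $\delta\le1/4$, $\Lambda=\ln(L/\delta)$ and $L\ge C\ln(e+\Lambda/m)$. Then

$$N(\varepsilon,\delta)\asymp L\Big[m+\frac{\Lambda}{\ln^2(e+\Lambda/m)}\Big]\quad(p=0),\qquad N(\varepsilon,\delta)\asymp L\,[m+\Lambda]\quad(p>0).\tag{12}$$

The number $C$ and the implied constants depend only on $\varkappa$ in the first case and only on $p$ in the second. The lower bounds hold for all sign methods.

Theorems 4 and 5 are proved in Appendix 3.

**Corollary 1.** Let $\gamma_k=\gamma q^k$, $0<q<1$, and $v_0\neq0$. Then $c_k$ converges with probability one to a point different from $c_*$, however large $\sum\gamma_k$ may be.

Indeed, $\|\varphi_k\|=O(k)$ almost surely, so $v_k$ converges. If its limit were zero, we would have $\|v_k\|=O(kq^k)$, contrary to (10).

**Remark 3.** Algorithm (1) is a stochastic subgradient method for a function with a sharp minimum, and several upper bounds for such methods are known. In the present notation, Davis, Drusvyatskiy and Charisopoulos [8] need $O(mL^3)$ observations for fixed $\delta$. Xu, Lin and Yang [9] need $O(mL\Lambda)$, for bounded inputs and with projections onto shrinking balls; see also [5]. The closest result is that of Jeong, Needell and Rebrova [6]. They study (1) with geometric steps and corrupted observations, and obtain an error exponent of order $N/(m\ln^2N)$.

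Those works cover more general problems. For the present problem, (12) with fixed $\delta$ improves the exponent to $N/(m+\ln N)$ when $p>0$, improves it further when $p=0$, and shows that both orders are optimal. We know of no earlier matching lower bound or exact constant.

Finally, we return to the comparison with the linear algorithm $v_k=v_{k-1}-\gamma\varphi_k\varphi_k^Tv_{k-1}$. For $\varphi\in N_m(0,I_m)$ and $\gamma=1/(m+2)$, it satisfies $M\|v_k\|^2=(1-1/(m+2))^k\|v_0\|^2$. It thus needs $O(mL)$ steps in each of the three senses, for fixed $\delta$. By (11), the best sign method is slower by a factor that tends to infinity as $\varepsilon\to0$. The ordering found in [1], where $\varepsilon$ is fixed and the common step tends to zero, is reversed when each algorithm uses its best steps.

## APPENDIX 1

Write $\ell=\ln(n/m)$, $Y=\|\varphi\|^2/(Km)$ and $X_-=\max(-X,0)$.

**Lemma 1.** Let $\theta(x)$ be positive and nonincreasing on $[a,b]$, where $0<a<b$. Suppose that for every unit vector $w$, with $X=\omega|w^T\varphi|$,

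$$M\exp\Big\{\theta(x)\Big[x-X+\frac{\|\varphi\|^2}{2nx}\Big]\Big\}\le1\qquad(a\le x\le b),\tag{A.1}$$

$$M\exp\Big\{\theta(a)\Big[a+X_-+\frac{\|\varphi\|^2}{2na}\Big]\Big\}\le G.\tag{A.2}$$

Let $\|v_0\|\le r$ and $\gamma_k=r(na)^{-1}(1+1/n)^{-k}$. Then the probability that $\|v_k\|>r(b/a)(1+1/n)^{-k}$ for some $k\le N$ is at most

$$(1+NG)\exp\Big(-n\int_a^b\theta(x)\,dx\Big).$$

**Proof.** Put $x_k=\|v_k\|/(n\gamma_k)$, so that $x_0\le a$. Let $X_k=\omega_k|w^T\varphi_k|$, where $w$ is the direction of $v_{k-1}$. The direction of the zero vector is taken to be any fixed unit vector. With $y=(1+1/n)x_{k-1}$, Eq. (1) gives

$$x_k^2=y^2-2yX_k/n+\|\varphi_k\|^2/n^2 .$$

Using $\sqrt{y^2+z}\le y+z/(2y)$, we obtain

$$n(x_k-x_{k-1})\le x_{k-1}-X_k+\|\varphi_k\|^2/(2nx_{k-1})\qquad(x_{k-1}\ge a).$$

If $x_{k-1}<a$, we first replace $-X_k$ by $(X_k)_-$ and $y$ by $(1+1/n)a$, and obtain

$$n(x_k-a)\le a+(X_k)_-+\|\varphi_k\|^2/(2na).$$

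Extend $\theta$ by the constants $\theta(a)$ and $\theta(b)$ outside $[a,b]$. The function $\Psi(x)=\int_a^x\theta$ is increasing and concave. Let $V_k=\exp(n\Psi(x_k))$.

If $x_{k-1}\in[a,b]$, bound $\Psi$ by its supporting line at $x_{k-1}$. By (A.1), the conditional mean of $V_k$ is at most $V_{k-1}$. If $x_{k-1}<a$, use the supporting line at $a$. By (A.2), the conditional mean is at most $G$.

Let $\tau$ be the first $k$ with $x_k>b$. It follows that $MV_{\min(N,\tau)}\le1+NG$. Since $V_\tau\ge e^{n\Psi(b)}$, Markov's inequality proves the lemma.

**Proof of Theorem 1.** Take

$$a=\ell^2\sqrt{m/n},\qquad b=(2e^2K)^{-1},\qquad\theta(x)=[1+\ln(b/x)]/x .$$

For large $\ell$ and $a\le x\le b$ we have $1\le x\theta(x)\le\ell$. Hence

$$\theta(x)\|\varphi\|^2/(2nx)\le KY/(2\ell^3)\le Y/\ell.$$

Condition (4) gives $Me^{-\lambda X}\le K/\lambda$ for $\lambda>0$. By Hölder's inequality with exponents $\ell/(\ell-1)$ and $\ell$, and since $Kx\ge e^{-\ell}$,

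$$Me^{-\theta(x)X+Y/\ell}\le2(Kx)^{1-1/\ell}\le2eKx .$$

As $e^{x\theta(x)}=eb/x$, this proves (A.1). Here $X_-=0$, so (A.2) holds with $G=2e^{\ell}$. Finally,

$$n\int_a^b\theta\ge\frac n2\ln^2\frac ba=\frac n2\Big(\frac\ell2-2\ln\ell+\ln b\Big)^2=(1-o(1))F(n)\qquad(\ell\to\infty).$$

Since $b/a\le n/m$ and $\ln(1+1/n)\ge1/(n+1)$, Lemma 1 gives (7).

**Proof of the upper bound in Theorem 3.** On $(0,\theta_0)$ the function $-\psi(\theta)/\theta$ decreases strictly from $\mu$ to 0. Its inverse $\vartheta(x)$ satisfies $\int_0^\mu\vartheta=Q$, because this integral and (9) give the area of the same region.

Put $\theta(x)=(1-\eta/4)\vartheta(x)$, and choose $0<a<b<\mu$ so that $\int_a^b\theta\ge(1-\eta/2)Q$. On $[a,b]$ the continuous function $x\theta(x)+\psi(\theta(x))$ is strictly negative.

Let $\beta=\theta_0Km/(2na)$, where $K$ is now an absolute constant. For $\beta<1$, Hölder's inequality bounds the left side of (A.1) by

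$$2^\beta\exp\big[x\theta(x)+(1-\beta)\psi\big(\theta(x)/(1-\beta)\big)\big].$$

This is at most 1 when $n/m$ is large. In the same way, (A.2) holds with $G$ depending only on $\eta$ and $p$. Lemma 1 gives (7) with $\gamma=1/(na)$.

## APPENDIX 2

We treat $p=0$ and $p>0$ together, under the assumptions on $n$, $L$, $N$ and $v_0$ made in Theorem 2. The number $C$, and hence $\ell$ and $L$, are taken sufficiently large. For a method (2) put

$$u_k=v_0-\sum_{j\le k}\gamma_j\omega_js_j\varphi_j,\qquad S_k=e^{-L}+\sum_{k<j\le N}\gamma_j,\qquad A=L^4 .$$

Then $u_N=v_N$. Let $w_j$ be the direction of $u_{j-1}$, and let $\xi_j=|w_j^T\varphi_j|$. Whatever the signs,

$$\|u_j\|\ge\|u_{j-1}\|-\gamma_j\xi_j,\qquad\|u_j\|^2\ge\|u_{j-1}\|^2-2\gamma_j\xi_j\|u_{j-1}\|+\gamma_j^2\|\varphi_j\|^2.\tag{A.3}$$

A mismatch much larger than $S_k$ is unlikely to be removed. Indeed, suppose that $\|u_k\|\ge AS$ for some $S\ge S_k$. Project the later terms of (2) onto the direction of $u_k$, and use (3) and Markov's inequality. Conditionally on the first $k$ observations,

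$$P\{\|v_N\|>2S\}\ge1-K/(A-2).\tag{A.4}$$

Call the weights *regular* if $S_0>1/A$ and $S_{j-1}\le A^3S_j$ for all $j$.

**Lemma 2.** If the weights are not regular, then $P\{\|v_N\|>2e^{-L}\}\ge1-L^{-3}$.

**Proof.** If $S_0\le1/A$, apply (A.4) with $k=0$. Otherwise $\gamma_j\ge A^2S_j$ for some $j$. Choose a unit vector $w$ orthogonal to $u_{j-1}$. By (4), with probability at least $1-K/A$ we have $\|u_j\|\ge\gamma_j|w^T\varphi_j|\ge AS_j$. Now apply (A.4) with $k=j$.

Suppose that the weights are regular. Given $D>1$ and a real *level* $t\in[\ln A,\,L-D]$, let

$$J(t)=\{j:\ S_j<e^{-t},\ S_{j-1}>e^{-t-D}\}.$$

This is a nonrandom interval of indices $j_0,\ldots,j_1$, with $S_{j_0-1}\ge e^{-t}$ and $S_{j_1}\le e^{-t-D}$. We say that an *escape at level* $t$ occurs if $\|u_{j_1}\|\ge Ae^{-t-D}$.

**Lemma 3.** For regular weights there exist a number $D\in(1,\ \ell+2\ln A]$, an exceptional set of levels of measure at most $L/\ell$, and a nonrandom function $E(t)\ge0$ such that

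$$\int_{\ln A}^{L-D}E(t)\,dt\le(1+\eta/3)\,LF(n),\tag{A.5}$$

and the following holds. At every nonexceptional level $t$, the conditional probability of an escape, given the observations preceding $J(t)$, is at least $e^{-E(t)}$.

**Proof for $p=0$.** Put

$$a=\ell^{-1}\sqrt{m/n},\qquad H=\lceil\ln(8K/a)\rceil=\ell/2+O(\ln\ell),\qquad D=H+\ln A .$$

Let $B(t)=\{j:\ e^{-t-1}\le S_{j-1}<e^{-t}\}$, and let $\nu(t)$ be the number of its elements. Then $\int\nu(t)\,dt=N\le nL$. Declare a level exceptional if $\nu(t)>\ell n$; such levels have measure at most $L/\ell$.

We shall use the fact that the steps with $S_{j-1}<s$ have total weight less than $s$. For a nonexceptional $t$, we impose three successive requirements on the inputs in $J(t)$.

*First,* for $j\in\{j_0\}\cup B(t)$ require $\xi_j\le a$ and $\|\varphi_j\|^2\ge m/K$. By (5), each such event has conditional probability at least $a/K\ge e^{-H}$.

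This group has at most $\ell n+1$ steps. It carries $S_j$ from at least $e^{-t}$ to below $e^{-t-1}$, so its total weight $\Gamma$ is at least $e^{-t}/2$. Let $\rho$ be the largest value of $\|u_j\|$ during the group, including $\|u_{j_0-1}\|$. Summing the second inequality of (A.3) and using the Cauchy–Schwarz inequality, we find

$$\rho^2+2a\Gamma\rho\ge\frac mK\sum\gamma_j^2\ge\frac{m\Gamma^2}{K(\ell n+1)}\ge9a^2\Gamma^2 .$$

Thus $\rho\ge2a\Gamma$. By the first inequality of (A.3), at the end of the group

$$\|u\|\ge\rho-a\Gamma\ge ae^{-t}/2\ge4Ke^{-t-H}.$$

*Second,* for $i=1,\ldots,H$ and $j\in B(t+i)$ require $\xi_j\le e^{i-H}/H$. By (5), each such event has conditional probability at least $e^{i-H}/(KH)$. These steps reduce $\|u\|$ by at most

$$\sum_{i=1}^He^{-t-i}e^{i-H}/H=e^{-t-H}.$$

*Third,* the remaining steps of $J(t)$ have total weight less than $e^{-t-H-1}$. Require that $\sum\gamma_j\xi_j\le Ke^{-t-H}$ over these steps. By (3) and Markov's inequality, this has conditional probability at least $1/2$.

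When all the requirements are met, $\|u_{j_1}\|\ge e^{-t-H}=Ae^{-t-D}$. We may therefore take

$$E(t)=H+\ln2+\sum_{i=0}^H\nu(t+i)\,[H-i+\ln(KH)].$$

The integral of this function over the levels is at most

$$L(H+1)+nL(H+1)[H/2+\ln(KH)]=(1+o(1))LF(n)\qquad(\ell\to\infty).$$

This proves (A.5).

**Proof for $p>0$.** Put $\sigma_j=\omega_js_j\operatorname{sign}(w_j^T\varphi_j)$. Given the past and $\varphi_j$, the probability that $\sigma_j=-1$ is $p$ or $1-p$. With additional randomization we can thus define $\omega_j'=\pm1$ so that $\omega'_j\ge\sigma_j$ and the conditional probability of $\omega_j'=-1$ is exactly $p$. Each variable $X_j=\omega_j'\xi_j$ is independent of the past and distributed as $X$, and

$$\|u_j\|\ge w_j^Tu_j\ge\|u_{j-1}\|-\gamma_jX_j .$$

Consequently $\|u_{j_1}\|\ge Z$, where $Z=-\sum_{j\in J(t)}\gamma_jX_j$.

Take $D=2\ln A$, with no exceptional levels. Let $h(\theta)=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta s\psi''(s)\,ds$. Fix $\theta_1>\theta_0$ so close to $\theta_0$ that

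$$Q_1=\int_0^{\theta_1}h(\theta)\frac{d\theta}\theta=\psi(\theta_1)-\int_0^{\theta_1}\psi(\theta)\frac{d\theta}\theta\le(1+\eta/8)Q .$$

In the rest of this proof, the positive constants $\beta_i$ and $C_i$ depend only on $\eta$ and $p$.

For $j\in J(t)$ put $\lambda_j=\theta_1\min(1,e^tS_{j-1})$. Define a new law $P'$ of these variables $X_j$ by

$$dP'/dP=\prod_{j\in J(t)}\exp[-\lambda_jX_j-\psi(\lambda_j)].$$

Under $P'$ they remain independent, with means $-\psi'(\lambda_j)$ and variances $\psi''(\lambda_j)$. Let $\Gamma=S_{j_0-1}\ge e^{-t}$. The function $\psi'$ is increasing, and it is negative on $[0,\theta_1e^{-D}]$. Therefore

$$M'Z=\sum_{j\in J(t)}\gamma_j\psi'(\lambda_j)\ge\int_0^\Gamma\psi'\big(\theta_1\min(1,e^ts)\big)\,ds=e^{-t}\frac{\psi(\theta_1)}{\theta_1}+(\Gamma-e^{-t})\psi'(\theta_1)\ge2\beta_1\Gamma,$$

where $2\beta_1=\psi(\theta_1)/\theta_1>0$. Also $M'Z^2\le C_1\Gamma^2$. The Cauchy–Schwarz inequality gives $P'\{Z\ge\beta_1\Gamma\}\ge2\beta_2$, where $2\beta_2=\beta_1^2/C_1$. This event implies an escape, since $\beta_1\ge1/A=Ae^{-D}$.

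Under $P'$, the variable $\ln(dP'/dP)$ has mean $E_0(t)=\sum h(\lambda_j)$ and variance $\sum\lambda_j^2\psi''(\lambda_j)\le C_2E_0(t)$. By Chebyshev's inequality,

$$P\{Z\ge\beta_1\Gamma\}\ge\beta_2\exp\Big[-E_0-\sqrt{C_2E_0/\beta_2}\,\Big]\ge e^{-E(t)},\qquad E(t)=(1+\eta/8)E_0(t)+C_3 .$$

It remains to integrate over the levels. At each level the term $j=j_0$ contributes $h(\theta_1)$ to $E_0$. The levels at which a given $j$ belongs to $J(t)$ and exceeds $j_0$ contribute at most

$$\int_{-\infty}^{-\ln S_{j-1}}h(\theta_1e^tS_{j-1})\,dt=Q_1 .$$

Hence $\int E\le(1+\eta/8)^2QnL+C_4L$. This gives (A.5) for large $n$, and the lemma is proved.

**Proof of Theorem 2 and of the lower bound in Theorem 3.** By Lemma 2, we may assume that the weights are regular. By (A.5), the levels with $E(t)>(1+\eta/2)F(n)$ have measure at most $(1-\eta/9)L$. The interval of all levels has length at least $L-\ell-12\ln L$. Thus, for large $C$, the nonexceptional levels with $E(t)\le(1+\eta/2)F(n)$ have measure at least $\eta L/10$.

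Put $d=D+3\ln A\le\ell+20\ln L$. Averaging over residues modulo $d$, we can select at least

$$\eta L/(10d)\ge L^{1-\eta}e^{-\eta F(n)/2}$$

of these levels at mutual distances at least $d$. By regularity, their intervals $J(t)$ are disjoint. Successive conditioning shows that the probability of no escape at any selected level is at most $\exp(-L^{1-\eta}e^{-(1+\eta)F(n)})$. Applying (A.4) at the first escape gives (8).

## APPENDIX 3

By a *run with parameter $n$ from radius $r$ to radius $r'<r$* we mean

$$N=\big\lceil(n+1)\ln\big(nr/(mr')\big)\big\rceil$$

steps of the schedule of Theorem 1 or Theorem 3. All these steps are at most $r$. The run *fails* if the event in (7) occurs. A run that does not fail ends in the ball of radius $r'$.

**Proof of Theorem 4.** For fixed $m$ and $\lambda>0$ we have $F(\lambda f(x))\sim\lambda x$ and $f(\lambda x)\sim\lambda f(x)$ as $x\to\infty$. Fix $\eta<1/3$; it is sent to zero at the end of each argument.

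*Lower bounds in (a), and inequality (10).* By scaling, assume $\|v_0\|=1$. Take $n=(1-3\eta)f(\ln L)$. For large $L$ we have $(1+\eta)F(n)\le(1-2\eta)\ln L$. Inequality (8) then gives, for each $k\le nL$,

$$P\{\|v_k\|\le e^{-L}\}\le L^{-3}+\exp(-L^\eta)\le2L^{-3}.$$

Hence $P\{\tau_\varepsilon\le nL\}\le2nL^{-2}$, which proves both lower bounds in (a).

These probabilities are summable over integers $L$. By the Borel–Cantelli lemma, almost surely, for all large integers $L$, we have $\|v_k\|>e^{-L}$ whenever $k\le(1-3\eta)Lf(\ln L)$. This implies (10).

*Upper bounds in (a).* Take $n=(1+3\eta)f(\ln L)$, so that $(1-\eta)F(n)\ge(1+\eta)\ln L$ for large $L$. A run from radius 1 to radius $\varepsilon$ has length $N_1\sim nL$. It fails with probability at most $N_1L^{-1-\eta}\to0$. This gives the bound for $N(\varepsilon,\delta)$.

For $T(\varepsilon)$, append runs $i=2,3,\ldots$, with parameters $in$, from radii $r_i=e^{(i^2-1)L}$ to radius $\varepsilon$. Run $i$ has length $N_i=O(i^3nL)$ and ends at a time $k_i=O(i^4nL)$. The mean norm of the mismatch at its start is $O(r_{i-1}k_{i-1})$, so it starts outside its ball with probability $O(k_{i-1}e^{-iL})$.

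Since $F(in)\ge iF(n)$, inequality (7) gives $P\{\tau_\varepsilon>k_i\}=O(i^4nL^{1-(1+\eta)i})$. Therefore

$$M\tau_\varepsilon\le N_1+\sum_{i\ge1}N_{i+1}P\{\tau_\varepsilon>k_i\}=(1+o(1))nL .$$

*Lower bound in (b).* Take $n=(1-\eta)f(L)$ and $\|v_0\|=1$. Suppose that $N\le nL$ and $M\|v_N\|^2\le e^{-2L}$. By Lemma 2, the weights are regular. By Lemma 3 and (A.4), at each nonexceptional level

$$e^{-2L}\ge M\|v_N\|^2\ge e^{-E(t)}e^{-2(t+D)} .$$

Thus $E(t)\ge2(L-t-D)$. Here $D=o(L)$, and the exceptional set has measure $o(L)$. Hence $\int E\ge(1-o(1))L^2$. But (A.5) gives $\int E\le(1+\eta/3)(1-\eta+o(1))L^2$, a contradiction for large $L$.

*Upper bound in (b).* Fix an integer $q$ and put $r_i=e^{-i(L+1)/q}$. For $i=0,\ldots,q-1$, make a run from $r_i$ to $r_{i+1}$ with parameter

$$n_i=(1+3\eta)f\big(2L(1-i/q)\big).$$

The total length is $N\sim(1+3\eta)(1+1/q)Lf(L)$. If no run fails, then $\|v_N\|\le\varepsilon/e$.

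Let $\mathcal B_i$ be the event that run $i$ is the first to fail. By (7),

$$P(\mathcal B_i)\le N\exp[-2(1+\eta)L(1-i/q)].$$

On $\mathcal B_i$ we have $\|v_N\|\le r_i(1+\sum_{j\le N}\|\varphi_j\|)$. Hölder's inequality gives

$$M\{\|v_N\|^2;\ \mathcal B_i\}=O\big(r_i^2N^2P(\mathcal B_i)^{1/(1+\eta/2)}\big)=o(e^{-2L}).$$

So $M\|v_N\|^2\le\varepsilon^2$ for large $L$. Now let $q\to\infty$.

*Attainability in (c).* Use successive runs $i=i_0,i_0+1,\ldots$, starting from radius 1, where run $i$ reduces the radius by the factor $\exp(2^i)$. Since $\eta$ in (7) is arbitrary, we can choose parameters $n_i\sim f(i\ln2)$ so that, for large $i$, run $i$ fails with probability at most $i^{-2}$ when started in its ball. Take $i_0$ so large that these bounds hold and sum to at most $\delta$.

Run $i$ has length $(1+o(1))n_i2^i$, and $\ln k\sim i\ln2$ throughout it. If no run fails, the bound in (7) therefore gives $\ln(1/\|v_k\|)\ge(1-o(1))k/f(\ln k)$. Together with (10), this completes the proof.

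**Proof of Theorem 5.** Use (7) and (8) with $\eta=1/2$, and let $C_0$ be the corresponding constant. Denote the bracket in (12) by $n_*$.

For the upper bound take $n=\lambda n_*$ with a large constant $\lambda$. Then $n\ge C_0m$, $5n\le e^{F(n)/4}$ and $F(n)\ge4\Lambda$. For $p=0$ the last inequality follows from $n/m\ge\sqrt{e+\Lambda/m}$, which gives $F(n)\ge\lambda\Lambda/32$. If $C$ is large, a run from radius 1 to radius $\varepsilon$ has length at most $5nL$. It fails with probability at most $5nLe^{-F(n)/2}\le Le^{-\Lambda}=\delta$.

For the lower bound let $\|v_0\|=1$. We first show that $N$ is at least a constant multiple of $mL$. Let $\alpha_j$ be the angle between $R^{-1/2}u_{j-1}$ and the standard normal vector $R^{-1/2}\varphi_j$. For any weight and sign,

$$\|R^{-1/2}u_j\|\ge\|R^{-1/2}u_{j-1}\|\sin\alpha_j .$$

Furthermore,

$$M\ln(1/\sin\alpha_j)=\tfrac12M\ln(1+\zeta^2/\chi^2_{m-1})=O(1/m),$$

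since this expectation is finite for $m=2,3$ and at most $1/(2(m-3))$ for $m\ge4$. The event $\|v_N\|\le\varepsilon$ requires $\sum\ln(1/\sin\alpha_j)\ge L-\frac12\ln\varkappa\ge L/2$, where $\varkappa=1$ if $p>0$. By Markov's inequality its probability is $O(N/(mL))$. As this probability must be at least $3/4$, the claim follows.

Now put $n=\Lambda/\ln^2(e+\Lambda/m)$ if $p=0$, and $n=\Lambda/(3Q)$ if $p>0$. If $n<C_0m$, the bound just proved suffices. Otherwise $F(n)\le\Lambda/3$, and for $N\le nL$ inequality (8) gives

$$P\{\|v_N\|>\varepsilon\}\ge(1-L^{-3})\big(1-e^{-\sqrt\delta}\big)>\delta .$$

Hence $N>nL$ is necessary. The two lower bounds together give (12).

## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Avtomat. i Telemekhan., No. 1, 67–75 (1974).
2. A. Gersho, "Adaptive filtering with binary reinforcement," IEEE Trans. Inform. Theory, 30, No. 2 (1984).
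3. J.-L. Goffin, "On convergence rates of subgradient optimization methods," Math. Programming, 13 (1977).
4. B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," Adv. Appl. Probab., 14, No. 3 (1982).
5. K. Law, N. Walton, and S. Yang, "Exponential concentration in stochastic approximation," arXiv:2208.07243.
6. H. Jeong, D. Needell, and E. Rebrova, "Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions," arXiv:2403.01204.
7. A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer (1998).
8. D. Davis, D. Drusvyatskiy, and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions," arXiv:1907.09547.
9. Y. Xu, Q. Lin, and T. Yang, "Stochastic convex optimization: faster local growth implies faster global convergence," Proc. 34th International Conference on Machine Learning (2017).
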